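\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tp}{\top}
\newcommand{\pt}[1]{\langle #1\rangle}
\newcommand{\bit}{\mathsf{b}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Invariants of 3-Class Mixtures]{Invariants of 3-Class Phylogenetic
Mixtures: Universality and Exponential Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
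We prove that every complex affine variety, in its given embedding, is
set-theoretically an affine-linear section of the variety of the $3$-class
Jukes-Cantor mixture model on some binary tree. We also construct $n$-leaf
trees for which defining this mixture variety requires invariants of degree
exponential in $n$, although cubics suffice for one class. Both results hold
for any fixed number $r\geq 3$ of classes, and for the Cavender-Farris-Neyman,
Kimura, and general Markov models. For three classes and the group-based
models, membership in the mixture variety is NP-hard when a distribution is
specified by its nonzero Fourier coordinates.
\end{abstract}

\maketitle

\section{Introduction}

The distributions produced by a Markov model on an evolutionary tree satisfy
polynomial equations, called \emph{phylogenetic invariants}. Their common zero
set is the variety of the model. Determining these equations is the first of
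the open problems listed in \cite{ERSS}, where it is suggested that quadratic
equations, determinantal equations, or equations coming from subtrees might
serve in place of the full set. The problem is of particular interest for
\emph{mixture models}, in which each site evolves on one of $r$ trees, because
invariants are a principal tool for showing that those trees can be recovered
from data.

Without mixing, the equations do not become more complicated as the tree grows.
On binary trees the ideal of invariants is generated in degree at most $3$ for
the Jukes-Cantor model and at most $4$ for the Kimura models \cite{SS}. For the
general Markov model it is assembled from equations attached to single edges
and vertices \cite{AR,DK09}. A degree bound independent of the tree holds
set-theoretically for all abelian equivariant models \cite{DE}, and there is
such a bound for mixtures of a fixed number of product distributions
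\cite{DK14}. For mixtures of trees, the known results concern dimension
\cite{Banos} and identifiability \cite{APRS,HS,KS,RS}. Notably, Long and
Sullivant \cite{LS} showed that, on six or more leaves, $3$-class Jukes-Cantor
mixtures on different triples of trees are separated by invariants involving
only six leaves. They found it infeasible to compute the whole ideal.

It is natural to ask whether invariants of bounded degree, or on boundedly many
leaves, also \emph{define} these mixture varieties. We show that they do not,
and that three classes already give rise to arbitrary systems of equations.
Throughout, trees are binary, and the model is either the general Markov model
on $\kappa\geq2$ states or one of four \emph{group-based} models:
Cavender-Farris-Neyman (CFN), Jukes-Cantor (JC), and Kimura $2$- and
$3$-parameter (K2P, K3P). We write $V_{T_1}*\cdots*V_{T_r}$ for the mixture
variety, and $V_T^{\{r\}}$ when all the trees equal $T$. Our main result is a
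universality theorem.

\begin{thm}\label{thm:universal}
Let $r\geq3$ and let $Z\subseteq\cc^k$ be any closed algebraic set. There is a
tree $T$ with the following property. Whenever $T_1,\ldots,T_r$ all display
$T$, there is an injective affine-linear map $\Phi$ from $\cc^k$ to the ambient
space of the mixture such that, as sets,
\[
\Phi^{-1}(V_{T_1}*\cdots*V_{T_r})=Z.
\]
\end{thm}

It is important here that $Z$ is not re-embedded, so that the equations of the
mixture restrict to equations for $Z$ of no greater degree. Let $D(W)$ be the
least $D$ such that the variety $W$ is the zero set of polynomials of degree at
most $D$. Any generating set of the ideal of $W$ contains an element of degree
at least $D(W)$.

\begin{thm}\label{thm:degree}
There are constants $C,\gamma>0$, depending only on the model, such that the
following hold.
\begin{enumerate}
\item For all $r\geq3$ and $n\geq C\log r$ there is an $n$-leaf tree $T$ with
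$D(V_T^{\{r\}})\geq2^{\gamma n}$.
\item If $r\geq4$ and $T$ is the tree in (1), then arbitrarily close to any
distribution of the one-class stochastic model on $T$ there is a probability
distribution that lies outside $V_T^{\{r\}}$ but satisfies all of its
invariants of degree less than $2^{\gamma n}$.
\item For fixed $r\geq3$, the proportion of $n$-leaf trees $T$ with
$D(V_T^{\{r\}})\geq 2^{n^{\gamma}}$ tends to $1$ as $n\to\infty$.
\end{enumerate}
\end{thm}

For fixed $r$, degree $2^{O(n\log n)}$ always suffices, so the exponent in (1)
is optimal up to a logarithmic factor. Equations of high degree could still be
easy to evaluate, but there is also a computational obstruction.

\begin{thm}\label{thm:NP}
For each of the four group-based models it is NP-hard to decide whether
$p\in V_T^{\{3\}}$, given a tree $T$ and the list of nonzero Fourier
coordinates of a positive rational probability distribution $p$.
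\end{thm}

For two classes and the group-based models we obtain a lower bound linear in
$n$. Thus, for these models, a degree bound independent of the tree exists only
when $r=1$. All of these statements concern the Zariski closure of the model,
which is the object that invariants define. They do not conflict with generic
identifiability.

The closest earlier work is that of Long \cite{Long} on the secant varieties of
the two-leaf part of the CFN model. A conjecture in \cite{Sullivant} predicted
that their ideals are initial ideals of Pfaffian ideals, which are generated in
degree $r+1$. Long disproved it by a dimension count on trees with many
cherries. We work with the same secant varieties, and our degree bounds for
$r=2,3$ apply to them as well. The idea of simulating arithmetic with points
and lines goes back to von Staudt, and underlies the universality theorems of
Mn\"ev and Vakil \cite{Mnev,Vakil}. Universality of determinants
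\cite{Valiant} and hardness of tensor rank \cite{Hastad} are also well known.
In those results the rank grows with the input, whereas here it remains three.

In Section \ref{sec:prelim} we set up the models and their varieties. In
Section \ref{sec:diagrams} we degenerate the edge parameters so that only
neighboring clades remain correlated. This turns membership in a secant variety
into a simultaneous diagonalization problem for a tree of matrices. In Section
\ref{sec:arithmetic} we show that with three classes such a problem can carry
out arithmetic and make binary choices. The main difficulty is to exclude
spurious solutions that exist only in the limit.

In Section \ref{sec:mixtures} we pass from two-leaf marginals to full
distributions, and from three classes to any larger number. Finally, in Section
\ref{sec:invariants} we assemble the proofs of the three theorems and derive
consequences for subtree invariants and determinantal invariants.

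\section{Preliminaries}\label{sec:prelim}

Let $T$ be a tree with leaves labelled by $[n]$, rooted at a vertex or at a
point inside an edge. Each vertex $v$ carries a random variable $X_v$ with
$\kappa$ states. The parameters of the \emph{general Markov model} are a root
distribution and a transition matrix on each edge, and the joint distribution
of the leaves is a polynomial function of them. We allow complex parameters,
requiring only that the root distribution and the rows of the transition
matrices sum to one. Parameters that are actual probabilities are called
\emph{stochastic}. The closure of the image is a variety $V_T$ in the affine
space $\Aff$ of $\kappa\times\cdots\times\kappa$ tensors whose entries sum to
one. It does not depend on the position of the root \cite{AR}. We use
probabilistic notation for complex tensors, so $\ee_p[f]=\sum_xp(x)f(x)$. The
uniform distribution on any set of leaves is denoted $U$.

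Fix real functions $f_0=1,f_1,\ldots,f_{\kappa-1}$ on the states that are
orthonormal for the uniform distribution. The moments
\[
q_{g_1\cdots g_n}=\ee_p\big[f_{g_1}(X_1)\cdots f_{g_n}(X_n)\big]
\]
are linear coordinates on the space of tensors. Any
$(\kappa-1)\times(\kappa-1)$ matrix $\theta$ defines a transition matrix with
entries $\frac1\kappa\big(1+\sum_{a,b\geq1}\theta_{ab}f_a(x)f_b(y)\big)$. This
matrix preserves the uniform distribution, and on an edge $v\to v'$ it gives
\begin{equation}\label{eq:theta}
\ee[f_b(X_{v'})\mid X_v=x]=\sum_{a\geq1}f_a(x)\,\theta_{ab}\qquad(b\geq1).
\end{equation}
The choice $\theta=I$ copies the state of $v$, while $\theta=0$ makes $X_{v'}$
uniform and independent of $X_v$.

In the group-based models the states form the group $\zz_2$ or
$\zz_2\times\zz_2$, the $f_a$ are its characters, and the $q_g$ are the
\emph{Fourier coordinates}. The root is uniform and each edge $e$ has a
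diagonal matrix $\theta_e$. This matrix is arbitrary for K3P, has two
prescribed entries equal for K2P, and is scalar for JC and CFN. We need the
following case of the Fourier parameterization \cite{ES,SS}. For a set $I$ of
leaves, $\ee\prod_{i\in I}f_1(X_i)$ is zero if $|I|$ is odd, and otherwise
\begin{equation}\label{eq:fourier}
\ee\prod_{i\in I}f_1(X_i)=\prod_e(\theta_e)_{11},
\end{equation}
where $e$ runs over the edges with an odd number of elements of $I$ on each
side.

In every model, the mixture variety is the \emph{join}
\[
V_{T_1}*\cdots*V_{T_r}=\overline{\Big\{\sum_k\pi_kp_k\ :\ p_k\in V_{T_k},\
\pi_k\in\cc,\ \sum_k\pi_k=1\Big\}}.
\]
Every closure in this paper is the closure of a constructible set, so the
Zariski and Euclidean closures agree.

A tree $T$ \emph{displays} a tree $S$ with leaf set $K$ if the restriction
$T_{|K}$ equals $S$ as an unrooted tree. A \emph{clade} of a rooted tree is the
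set of leaves below a vertex, and the edge above that vertex is its
\emph{stem}. The next two lemmas are standard.

\begin{lemma}\label{lem:display}
If $T$ displays $S$, then marginalization maps $V_T$ into $V_S$, and
$p\mapsto p\otimes U$ maps $V_S$ into $V_T$.
\end{lemma}

\begin{proof}
Root both trees at the same point. Each edge of $S$ corresponds to a path in
$T$. For the first claim, multiply the transition matrices along each path. For
the second, put the given matrix on one edge of the path and the identity on
the others, and put $\theta=0$ on all remaining edges.
\end{proof}

\begin{lemma}\label{lem:degree}
Let $W$ be an $r$-class mixture variety on $n$ leaves.
\begin{enumerate}
\item If a line meets $W$ in exactly $N<\infty$ points, then every invariant of
degree less than $N$ vanishes on that line. In particular $D(W)\geq N$.
\item For a fixed model, $D(W)\leq2^{O(rn\log n)}$.
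\end{enumerate}
\end{lemma}

\begin{proof}
A univariate polynomial of degree less than $N$ with $N$ roots is zero, which
proves (1). The variety $W$ is parameterized by polynomials of degree at most
$2n$ in $O(rn)$ variables, so it has degree at most $(2n)^{O(rn)}$ by
B\'ezout's inequality. An irreducible affine variety of degree $\Delta$ is the
zero set of polynomials of degree at most $\Delta$ \cite{Heintz}, which proves
(2).
\end{proof}

\section{Two-Leaf Marginals and Diagrams}\label{sec:diagrams}

In this section we consider only correlations between pairs of leaves. Set
$d=1$ for the group-based models and $d=\kappa-1$ for the general Markov model.
A reader interested in the Jukes-Cantor model may take $d=1$ throughout.

\begin{defn}
Let $R$ be a rooted tree whose leaf set $K$ is partitioned into clades $S_v$.
An \emph{array} is a family $c=(c_{ij})$ of $d\times d$ matrices, indexed by
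distinct $i,j\in K$, with $c_{ji}=c_{ij}^\tp$. For $u\neq v$, write $c[u,v]$
for the block matrix $(c_{ij})_{i\in S_u,\,j\in S_v}$.
\begin{enumerate}
\item We call $c$ a \emph{path array} if there are $d\times d$ matrices
$\theta_e$ on the edges of $R$ with $c_{ij}=\Theta_i^\tp\Theta_j$. Here
$\Theta_i$ and $\Theta_j$ are the ordered products of the $\theta_e$ along the
paths from the most recent common ancestor of $i$ and $j$ down to $i$ and to
$j$.
\item We call $c$ \emph{factored} if there are $d|S_v|\times d$ matrices $A_v$
and $d\times d$ matrices $D_{uv}$ with $c[u,v]=A_uD_{uv}A_v^\tp$ for all
$u\neq v$.
\end{enumerate}
Let $\cP_w(R)$ be the closure of the set of sums of $w$ path arrays, and let
$\cF_w(R)$ be the closure of the set of sums of $w$ factored arrays.
\end{defn}

Every path array is factored, so $\cP_w(R)\subseteq\cF_w(R)$. Both kinds of
array are closed under scalar multiplication. For path arrays, multiply every
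leaf edge by a square root of the scalar. When $d=1$, the set $\cP_w(R)$ is the
secant variety studied in \cite{Long}.

\begin{defn}
A \emph{diagram} $\Gamma$ of width $w$ is a finite tree, not necessarily
binary, with a $wd\times wd$ matrix $C_{uv}=C_{vu}^\tp$ for each ordered pair
of adjacent vertices. Each vertex also has a finite list of symmetric
$wd\times wd$ matrices, called its \emph{loops}.

An \emph{exact solution} assigns to each vertex $v$ a $wd\times wd$ matrix
$A_v$, invertible if $v$ has a loop, so that each $C_{uv}$ has the form
$A_uDA_v^\tp$ and each loop at $v$ has the form $A_vDA_v^\tp$. Here $D$ depends
on the edge or loop, and is block diagonal with $w$ blocks of size $d$.

A \emph{weak solution} assigns to each vertex $v$ and each $k\in[w]$ two
$d$-dimensional subspaces $P_v^k,L_v^k\subseteq\cc^{wd}$ so that
\[
L_v^k\perp P_v^j\quad(j\neq k),\qquad C_{uv}L_v^k\subseteq P_u^k,\qquad
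CL_v^k\subseteq P_v^k
\]
for all adjacent $u,v$ and all loops $C$ at $v$. Orthogonality refers to the
standard bilinear form.
\end{defn}

For $w=3$ and $d=1$, one should picture the $P_v^k$ as the corners of a possibly
degenerate triangle in the projective plane, and $L_v^k$ as the side opposite
$P_v^k$.

We now encode a diagram as an array. Root $\Gamma$ at any vertex. For each loop
at a vertex $v$, attach below $v$ a new node, called a \emph{fork}, with two
children $v'$ and $v''$. Then, below every node $x$ other than a fork, attach a
clade $S_x$ with $w$ leaves. Resolve the result into a binary tree by inserting
edges, and suppress nodes with one child. Call this tree $R(\Gamma)$.

Identify $\cc^{wd}$ with $\cc^w\otimes\cc^d$, where the leaves of a clade index
the first factor. Define the array $c=c(\Gamma)$ by $c[u,v]=C_{uv}$ for each
edge of $\Gamma$, and by
\[
c[v,v']=I,\qquad c[v',v'']=I,\qquad c[v,v'']=C
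\]
for each loop $C$ at $v$. We say that these pairs of nodes are \emph{linked}.
The entries of $c$ between unlinked clades, and within a single clade, are
zero. Note that $R(\Gamma)$ does not depend on the entries of the matrices of
$\Gamma$, and that $c(\Gamma)$ is an injective affine-linear function of those
entries.

\begin{thm}\label{thm:diagram}
Let $\Gamma$ be a diagram of width $w$, and let $R=R(\Gamma)$.
\begin{enumerate}
\item If $\Gamma$ has an exact solution, then $c(\Gamma)\in\cP_w(R)$.
\item If $c(\Gamma)\in\cF_w(R)$, then $\Gamma$ has a weak solution.
\end{enumerate}
\end{thm}

\begin{proof}
(1) For a loop $C=A_vDA_v^\tp$, the matrix $D$ is symmetric. Put
$A_{v'}=A_v^{-\tp}$ and $A_{v''}=A_v$, and put $D_{vv'}=D_{v'v''}=I$ and
$D_{vv''}=D$. Now $c[x,y]=A_xD_{xy}A_y^\tp$ with $D_{xy}$ block diagonal for
every linked pair $x,y$. Let $A_x^k$ be the $k$-th block column of $A_x$, and
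let $D_{xy}^k$ be the $k$-th block of $D_{xy}$. Then $c(\Gamma)=\sum_kc^k$,
where $c^k[x,y]=A_x^kD_{xy}^k(A_y^k)^\tp$ for linked pairs and all other
entries of $c^k$ vanish. It is enough to show that each $c^k$ is a limit of
path arrays.

After an arbitrarily small perturbation, each symmetric matrix $D_{vv''}^k$ is
invertible, so it equals $B^\tp B$ for some invertible $B$. For $\eta\neq0$,
assign matrices to the edges of the unresolved tree as follows.
\begin{itemize}
\item The edge to the $i$-th leaf of $S_x$ receives $\eta a_i^\tp$, where $a_i$
is the $i$-th $d\times d$ block of $A_x^k$. The other edges inside the clade
receive $I$, and its stem receives $\eta^{-2}I$.
\item An edge of $\Gamma$ from a parent $u$ to a child $v$ receives
$\eta^2D_{uv}^k$.
\item The edge from $v$ to a fork receives $\eta B^\tp$. The edges from the
fork to $v'$ and $v''$ receive $\eta B^{-\tp}$ and $\eta B$.
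\end{itemize}
This gives a path array on $R$, using identity matrices on inserted edges and
products across suppressed nodes. Entries within a clade are $O(\eta^2)$. For
leaves in different clades $S_x$ and $S_y$, the parts of the path below $x$ and
$y$ each contribute $\eta^{-1}$. The path from $x$ to $y$ contributes $\eta^2$
if the two are linked, and at least four factors of $\eta$ otherwise. Thus the
entries for linked pairs are exactly those of $c^k$, and all the others tend to
zero with $\eta$.

(2) Take a sequence of sums $\tilde c$ of $w$ factored arrays converging to
$c(\Gamma)$. Placing the factors side by side gives
$\tilde c[x,y]=A_xD_{xy}A_y^\tp$, with $A_x$ square and $D_{xy}$ block
diagonal. We may perturb the sequence so that every $A_x$ is invertible. Let
$P_v^k$ and $L_v^k$ be the spans of the $k$-th block columns of $A_v$ and
$A_v^{-\tp}$. Then $L_v^k\perp P_v^j$ for $j\neq k$, and any matrix
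$A_uDA_v^\tp$ with $D$ block diagonal maps $L_v^k$ into $P_u^k$.

This applies to $\tilde c[u,v]$, which converges to $C_{uv}$ for each edge. For
a loop $C$ at $v$, the matrix $\tilde c[v',v'']$ is eventually invertible, and
the same observation applies to
\[
\tilde c[v,v'']\;\tilde c[v',v'']^{-1}\,\tilde c[v',v]
=A_v\big(D_{vv''}D_{v'v''}^{-1}D_{v'v}\big)A_v^\tp,
\]
which converges to $C$. Since Grassmannians are compact, all the subspaces
converge along a subsequence. The conditions defining a weak solution are
closed, so the limits form a weak solution of $\Gamma$.
\end{proof}

\section{Arithmetic with Three Classes}\label{sec:arithmetic}

Our aim in this section is to construct diagrams for which weak and exact
solvability are equivalent, and express a condition of our choosing. A
$w\times w$ matrix $M$ will stand for $M\otimes I_d$. For nonzero $a\in\cc^w$
we write $\pt{a}=a\otimes\cc^d$.

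An \emph{arrow} from $u$ to $v$ with matrix $M$ consists of a new vertex $u^*$
adjacent to both, with $C_{u^*u}=I$ and $C_{vu^*}=M$. In a weak solution the
identity matrix forces $L_{u^*}^k=P_u^k$ and $P_{u^*}^k=L_u^k$. Hence
\begin{equation}\label{eq:arrow}
MP_u^k\subseteq P_v^k\qquad\text{and}\qquad M^\tp L_v^k\subseteq L_u^k.
\end{equation}
On the other hand, if $A_u$ is invertible and $MA_u=A_vD$ with $D$ diagonal,
then $A_{u^*}=A_u^{-\tp}$ solves both edges of the arrow exactly.

\begin{ex}\label{ex:two}
Let $w=2$, $d=1$, and $m\geq1$. Join vertices $v_0,\ldots,v_m$ in sequence by
arrows with matrix $\diag(z,1)$. At both $v_0$ and $v_m$, place the two loops
$aa^\tp$ for $a=(1,0)$ and $a=(1,1)$.

In a weak solution, a loop $aa^\tp$ forces $P^1=\pt a$ unless $L^1\perp a$, in
which case $P^2=\pt a$. So at both ends the $P^k$ are $\pt{1,0}$ and
$\pt{1,1}$. By \eqref{eq:arrow}, one of the $P^k$ at $v_m$ is $\pt{z^m,1}$, and
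therefore $z^m=1$. Conversely, if $z^m=1$, then the matrices $A_{v_j}$ with
columns $(1,0)$ and $(z^j,1)$ give an exact solution. By Theorem
\ref{thm:diagram}, the line of arrays obtained by varying $z$ meets
$\cP_2(R(\Gamma))$ in exactly $m$ points. The tree $R(\Gamma)$ has $4m+18$
leaves.
\end{ex}

For the rest of the section let $w=3$, and let $e_1,e_2,e_3$ be the standard
basis of $\cc^3$. We store two numbers in a triangle by fixing two of its
corners at infinity and letting the third move in the affine plane.

\begin{defn}
A \emph{register} is a vertex with the loops $e_1e_1^\tp\otimes B$ and
$e_2e_2^\tp\otimes B$, where $B$ runs over the standard basis of the symmetric
$d\times d$ matrices. An \emph{anchor} is a register with the further loop
$e_3e_3^\tp$. In a weak solution, a register \emph{holds} $(x,y)\in\cc^2$ if
its three pairs $(P^k,L^k)$ are, in some order,
\[
\big(\pt{e_1},\pt{1,0,-x}\big),\qquad\big(\pt{e_2},\pt{0,1,-y}\big),\qquad
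\big(\pt{x,y,1},\pt{e_3}\big).
\]
\end{defn}

A register need not hold anything, since its triangle can collapse onto the line
at infinity. The following lemma gives two ways to rule this out.

\begin{lemma}\label{lem:register}
At a register in a weak solution, each index $k$ has exactly one of three
types:
\begin{itemize}
\item[] type $1$: $P^k=\pt{e_1}$, $L^k\subseteq\pt{e_1}+\pt{e_3}$, and
$L^k\neq\pt{e_3}$;
\item[] type $2$: $P^k=\pt{e_2}$, $L^k\subseteq\pt{e_2}+\pt{e_3}$, and
$L^k\neq\pt{e_3}$;
\item[] type $3$: $L^k=\pt{e_3}$.
\end{itemize}
Types $1$ and $2$ each occur at most once. The register holds $(x,y)$ if either
\begin{enumerate}
\item[(a)] $\pt{x,y,1}$ is one of the $P^k$, or
\item[(b)] $\pt{1,0,-x}$ and $\pt{0,1,-y}$ are both among the $L^k$.
\end{enumerate}
Every anchor holds $(0,0)$.
\end{lemma}

\begin{proof}
Write vectors as $(a,b,c)$ with $a,b,c\in\cc^d$. If $L^k$ contains a vector with
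$a\neq0$, then $P^k$ contains $(Ba,0,0)$ for every symmetric $B$. These vectors
span $\pt{e_1}$, so $P^k=\pt{e_1}$. Likewise, a vector with $b\neq0$ forces
$P^k=\pt{e_2}$. The two cannot both happen, and if neither happens then
$L^k=\pt{e_3}$. If $k$ has type $1$, then $L^k$ is not orthogonal to
$\pt{e_1}$, so no other index has type $1$. The same holds for type $2$.

In case (a), the index $k$ with $P^k=\pt{x,y,1}$ must have type $3$. The other
two spaces $L^j$ satisfy $xa+yb+c=0$, so they do not have type $3$. Hence one
has type $1$ and the other type $2$, and by dimension they are $\pt{1,0,-x}$
and $\pt{0,1,-y}$. In case (b), the two given indices have types $1$ and $2$.
The remaining index $k$ has type $3$, and orthogonality gives
$P^k=\pt{x,y,1}$.

Finally, some index always has type $3$. At an anchor the additional loop gives
$P^k=\pt{e_3}$ for that index, so (a) applies.
\end{proof}

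\begin{defn}
\emph{Expressions} in variables $z=(z_1,\ldots,z_k)$, and their sets of values
at a point $z$, are defined recursively.
\begin{itemize}
\item The symbols $0$ and $\bit$ are expressions, with $\val(0)=\{0\}$ and
$\val(\bit)=\{0,1\}$.
\item If $E$ is an expression and $\alpha,\beta$ are affine-linear functions of
$z$, then $\alpha E+\beta$ is an expression, with values
$\{\alpha t+\beta:t\in\val(E)\}$.
\item If $E$ and $E'$ are expressions, then so is $E+E'$, with values
$\{s+t:s\in\val(E),\ t\in\val(E')\}$.
\end{itemize}
The \emph{size} and \emph{depth} of an expression are those of its parse tree.
\end{defn}

We associate to each expression $E$ a diagram $\Gamma(E)$ with a distinguished
\emph{output} register. The construction uses the matrices
\[
M_{\alpha,\beta}=\begin{pmatrix}\alpha&0&\beta\\0&0&0\\0&0&1\end{pmatrix},
\qquad
Y=\begin{pmatrix}0&1&0\\0&0&0\\0&0&1\end{pmatrix},\qquad
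\Sigma=\begin{pmatrix}1&1&0\\0&0&0\\0&0&1\end{pmatrix}.
\]
\begin{itemize}
\item The diagram $\Gamma(0)$ is a single anchor.
\item For $\Gamma(\alpha E+\beta)$, draw an arrow $M_{\alpha,\beta}$ from the
output of $\Gamma(E)$ to a new output register.
\item For $\Gamma(\bit)$, begin with $\Gamma(0\cdot0+1)$ and call its output
$u$. Add a register $u'$, and a vertex $\hat u$ without loops, with
$C_{\hat uu}=C_{\hat uu'}=\Sigma$. Draw an arrow $M_{1,0}$ from $u'$ to a new
output register.
\item For $\Gamma(E+E')$, take disjoint copies of $\Gamma(E)$ and $\Gamma(E')$,
with outputs $v_1$ and $v_2$. Add registers $u$ and $u'$, an anchor $o$, a
vertex $\hat u$ without loops, and the arrows
\[
u\xrightarrow{M_{1,0}}v_1,\qquad u\xrightarrow{\,Y\,}v_2,\qquad
u\xrightarrow{\,\Sigma\,}\hat u\xleftarrow{\,\Sigma\,}u'
\xrightarrow{\,Y\,}o.
\]
The output is $u'$.
\end{itemize}
Let $A(x,y)$ denote the matrix with columns $e_1$, $e_2$, and $(x,y,1)$.

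\begin{lemma}\label{lem:gates}
Fix an expression $E$ and a point $z$.
\begin{enumerate}
\item In every weak solution of $\Gamma(E)$, the output holds $(t,0)$ for some
$t\in\val(E)$.
\item For every $t\in\val(E)$ there is an exact solution of $\Gamma(E)$ with
the matrix $A(t,0)$ at the output.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (1) by induction on the construction. The expression $0$ is covered by
Lemma \ref{lem:register}. Observe that $\Sigma$ is the identity on
$\pt{e_1}+\pt{e_3}$ and is injective on $\pt{e_2}+\pt{e_3}$.

\medskip
\noindent\emph{Case 1: the expression $\alpha E+\beta$.}
Suppose a register holds $(x,y)$ and sends an arrow $M_{\alpha,\beta}$ to a
second register. By \eqref{eq:arrow}, one of the $P^k$ at the second register
is $\pt{\alpha x+\beta,0,1}$. That register holds $(\alpha x+\beta,0)$ by Lemma
\ref{lem:register}(a).

\medskip
\noindent\emph{Case 2: the expression $\bit$.}
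By Case 1, the register $u$ holds $(1,0)$. The matrix $\Sigma$ is injective on
every $L^k$ of every register, so
$\Sigma L_{u'}^k=P_{\hat u}^k=\Sigma L_u^k$ for all $k$. These three spaces are
$\pt{1,0,-1}$, $\pt{1,0,0}$, and $\pt{e_3}$. The indices of the first two
cannot have type $3$ at $u'$, so there they have types $1$ and $2$ in some
order. The corresponding spaces $L_{u'}^k$ are therefore either
\[
\pt{1,0,-1}\text{ and }\pt{0,1,0},\qquad\text{or}\qquad
\pt{0,1,-1}\text{ and }\pt{1,0,0}.
\]
By Lemma \ref{lem:register}(b), $u'$ holds $(1,0)$ or $(0,1)$. By Case 1, the
output holds $(1,0)$ or $(0,0)$.

\medskip
\noindent\emph{Case 3: the expression $E+E'$.}
By induction, $v_1$ holds $(s,0)$ and $v_2$ holds $(t,0)$, with $s\in\val(E)$
and $t\in\val(E')$. We have
\[
M_{1,0}^\tp\pt{1,0,-s}=\pt{1,0,-s},\qquad Y^\tp\pt{1,0,-t}=\pt{0,1,-t}.
\]
By \eqref{eq:arrow} both spaces occur among the $L_u^k$, so $u$ holds $(s,t)$.
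In the same way, the arrow to the anchor shows that $L_{u'}^j=\pt{e_2}$ for
some $j$. This index has type $2$, so $P_{u'}^j=\pt{e_2}$, and by orthogonality
the other two spaces $P_{u'}^k$ lie in $\pt{e_1}+\pt{e_3}$. Thus $\Sigma$ is
injective on all three, and $\Sigma P_{u'}^k=P_{\hat u}^k$ for all $k$.

The arrow from $u$ shows that $P_{\hat u}^k=\pt{s+t,0,1}$ for some $k$. Since
$\Sigma\pt{e_2}=\pt{e_1}$, this index is not $j$. Hence
$P_{u'}^k=\pt{s+t,0,1}$, and $u'$ holds $(s+t,0)$.

\medskip
For (2), choose values for the occurrences of $\bit$ that produce $t$. The three
cases above then prescribe a pair $(x,y)$ for each register, and we assign that
register the matrix $A(x,y)$. This solves all the loops. It suffices to solve
each edge up to a reordering of the columns at one of its ends. Indeed, the
diagram is a tree, so consistent orders can then be chosen by moving outward
from the output.

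The columns of $M_{\alpha,\beta}A(x,y)$ are $\alpha e_1$, $0$, and
$(\alpha x+\beta,0,1)$, which are multiples of the columns of
$A(\alpha x+\beta,0)$. The columns of $YA(x,y)$ are $0$, $e_1$, and $(y,0,1)$,
which are multiples of the columns of $A(y,0)$ after reordering. This solves
all arrows between registers. In a sum, take
$A_{\hat u}=\Sigma A(s,t)=\Sigma A(s+t,0)$. In $\Gamma(\bit)$, take
$A_{\hat u}=\Sigma A(1,0)^{-\tp}$, so that $\Sigma=A_{\hat u}A(1,0)^\tp$. The
matrix $\Sigma A(0,1)^{-\tp}$ has the same columns as $A_{\hat u}$ in a
different order, so either value at $u'$ is allowed.
\end{proof}

\begin{thm}\label{thm:arrays}
Let $E_1,\ldots,E_s$ be expressions in $z\in\cc^k$, and let $Z$ be the set of
$z$ at which $0\in\val(E_i)$ for every $i$. There are a rooted tree $R$,
partitioned into clades, and an injective affine-linear map $z\mapsto c(z)$ to
the arrays on $R$ such that
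\[
z\in Z\iff c(z)\in\cP_3(R)\iff c(z)\in\cF_3(R).
\]
The number of leaves of $R$ is $O(k+\sum_i\operatorname{size}E_i)$. If $s=k=1$,
the height of $R$ is $O(1+\operatorname{depth}E_1)$. The implied constants
depend only on $d$.
\end{thm}

\begin{proof}
Append the expressions $0\cdot(0\cdot0+z_i)+0$ for $i\in[k]$. This does not
change $Z$, and it makes each $z_i$ occur as a matrix entry, which gives
injectivity. Turn the output of each diagram into an anchor, and join the
outputs in a path by edges carrying the zero matrix. Call the result $\Gamma$,
root it at the output of $E_1$, and put $R=R(\Gamma)$ and $c(z)=c(\Gamma)$.

If $z\in Z$, then $\Gamma$ has an exact solution by Lemma \ref{lem:gates}(2),
so $c(z)\in\cP_3(R)\subseteq\cF_3(R)$ by Theorem \ref{thm:diagram}. If
$c(z)\in\cF_3(R)$, then $\Gamma$ has a weak solution. Each output is an anchor
and holds $(0,0)$, so $z\in Z$ by Lemma \ref{lem:gates}(1). The bounds hold
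because each step of the construction adds boundedly many vertices, and each
vertex has boundedly many neighbors and loops.
\end{proof}

\section{From Arrays to Mixtures}\label{sec:mixtures}

We now realize arrays inside the mixture varieties. Given an array $c$ on $R$,
let $\iota(c)$ be the tensor whose two-leaf moment matrices
$\big(\ee[f_a(X_i)f_b(X_j)]\big)_{a,b\geq1}$ are $c_{ij}$ in the general Markov
model and $c_{ij}I$ in the group-based models. All other moments of $\iota(c)$,
including $q_{0\cdots0}$, are zero.

\begin{lemma}\label{lem:curve}
For every path array $c$ there is a polynomial curve in $V_R$, given by
parameters with uniform root, of the form
$p(\epsilon)=U+\epsilon^2\iota(c)+O(\epsilon^3)$.
\end{lemma}

\begin{proof}
Use the edge matrices $\theta_e$ that define $c$, or the scalar matrices
$\theta_eI$ in the group-based case. By \eqref{eq:theta}, the one-leaf moments
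vanish and the two-leaf moments are those of $\iota(c)$. Multiplying the matrix
on every leaf edge by $\epsilon$ multiplies each moment involving $j$ leaves by
$\epsilon^j$.
\end{proof}

\begin{prop}\label{prop:group}
For the group-based models and $w\in\{2,3\}$, we have
$U+\iota(c)\in V_R^{\{w\}}$ if and only if $c\in\cP_w(R)$.
\end{prop}

\begin{proof}
By \eqref{eq:fourier}, the linear map
$p\mapsto(\ee_p[f_1(X_i)f_1(X_j)])_{i\neq j}$ sends $V_R^{\{w\}}$ into
$\cP_w(R)$. It sends $U+\iota(c)$ to $c$, which proves one direction.

For the other, it suffices to treat a sum $c=\sum_kc^k$ of $w$ path arrays.
Choose nonzero numbers $\omega_k$ with sum zero, and let $p^k(\epsilon)$ be the
curve given by Lemma \ref{lem:curve} for $c^k/\omega_k$. Then
\[
\sum_k\Big(\frac{\omega_k}{\epsilon^2}+\frac1w\Big)p^k(\epsilon)
=U+\iota(c)+O(\epsilon),
\]
and the weights sum to one.
\end{proof}

This is all that is needed for the $3$-class Jukes-Cantor model. In general
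there are two sources of extra freedom: additional classes, and, in the general
Markov model, different one-leaf marginals in different classes. We remove both
by attaching a few more leaves. The next lemma is a limiting form of the
simultaneous diagonalization argument of \cite{Chang,Strassen}.

\begin{lemma}\label{lem:spectral}
Let $Q_0,\ldots,Q_N$ be $m\times m$ matrices, with $Q_0$ invertible. Suppose
that they are the limit of a sequence of tuples
\[
\tilde Q_j=\sum_{k=1}^m\lambda_k\,\mu_{kj}\,a_kb_k^\tp,\qquad\mu_{k0}=1,
\]
where $a_k,b_k\in\cc^m$. Put $G_j=Q_jQ_0^{-1}$. Assume that $0$ is an
eigenvalue of $G_1$ of algebraic multiplicity three, with spectral projection
$\Pi$. Then the summands can be ordered so that, for every polynomial
$\varphi$,
\[
\Pi\,\varphi(G_1,\ldots,G_N)\,Q_0
=\lim\sum_{k=1}^3\lambda_k\,\varphi(\mu_{k1},\ldots,\mu_{kN})\,a_kb_k^\tp.
\]
\end{lemma}

\begin{proof}
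Eventually $\tilde Q_0$ is invertible. Then so is the matrix $A$ with columns
$a_k$, and $\tilde G_j=\tilde Q_j\tilde Q_0^{-1}$ equals
$A\diag(\mu_{1j},\ldots,\mu_{mj})A^{-1}$. Fix a small closed disk about $0$
containing no other eigenvalue of $G_1$. Eventually exactly three of the
$\mu_{k1}$ lie in it, and we list them first. Integrating the resolvent of
$\tilde G_1$ around the boundary shows that
$\tilde\Pi=A\diag(1,1,1,0,\ldots,0)A^{-1}$ converges to $\Pi$. The sum on the
right of the claimed identity is
$\tilde\Pi\,\varphi(\tilde G_1,\ldots,\tilde G_N)\,\tilde Q_0$.
\end{proof}

Let $r\geq3$ and $h=\lceil\log_2r\rceil$. A \emph{tag} is a cherry in the
group-based models and a single leaf in the general Markov model. Let $R^+$ be
a tree with a vertex $\rho$ whose three branches are as follows. The first and
second branches carry $h$ tags each. In the general Markov model they also
carry one further leaf each, called $i_0$ and $i_0'$. The third branch carries
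the clade $R$ and one more tag, called the \emph{marker}. Thus $R^+$ has at
most $4h+2$ more leaves than $R$.

\begin{prop}\label{prop:tags}
Let $r\geq3$, suppose that $T_1,\ldots,T_r$ display $R^+$, and let
$W=V_{T_1}*\cdots*V_{T_r}$. There are a point $p_0\in\Aff$ and an injective
affine-linear map $J$ with real coefficients, from arrays to tensors with sum
zero, such that for every $\delta\neq0$,
\[
c\in\cP_3(R)\ \Longrightarrow\ p_0+\delta J(c)\in W\ \Longrightarrow\
c\in\cF_3(R).
\]
If $r\geq4$, then $p_0$ can be any mixture on $T_4,\ldots,T_r$ with generic
parameters.
\end{prop}

\begin{proof}
Root all the trees at $\rho$. By Lemma \ref{lem:display}, we may extend tensors
on $R^+$ by $U$ when proving the first implication, and marginalize to $R^+$
when proving the second. We omit these operations from the notation.

\medskip
\noindent\emph{Step 1: the first implication.}
We define a polynomial curve $\nu(s)=\nu_0+\nu_1s+\nu_2s^2+\cdots$ of tensors
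on the leaves of $R^+$ outside $R$. In the group-based models, give the two
leaf edges of each tag in the first two branches the matrices $sI$ and $I$, and
give every other edge outside $R$ the matrix $0$. In the general Markov model,
let $X_\rho$ be uniform, and let $i_0$, $i_0'$, and the marker copy its state.
Let the other tags be independent of these and of one another, each with
distribution $(1+sf_1)/\kappa$. In both cases, putting $\theta=0$ on the stem
of $R$ shows that $p(\epsilon)\otimes\nu(s)\in V_{R^+}$ for every curve
$p(\epsilon)$ from Lemma \ref{lem:curve}. Define
\[
J(c)=\iota(c)\otimes\nu_0+U\otimes\nu_2.
\]

Suppose $c=c^1+c^2+c^3$ is a sum of path arrays. Let
$(\omega_k)=(\frac12,-1,\frac12)$ and $(s_k)=(-\epsilon,0,\epsilon)$, and let
$p^k(\epsilon)$ be the curve for $c^k/\omega_k$. Then
\[
\sum_{k=1}^3\frac{\delta\,\omega_k}{\epsilon^2}\,p^k(\epsilon)\otimes\nu(s_k)
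=\delta J(c)+O(\epsilon),
\]
and the weights sum to zero. If $r\geq4$, add a generic mixture $p_0$ on the
other $r-3$ trees. If $r=3$, add $\frac13$ to each weight, which in the limit
adds $p_0=U\otimes\nu_0$. In either case $p_0+\delta J(c)\in W$. Taking
closures gives the first implication.

\medskip
\noindent\emph{Step 2: some matrices of moments.}
Let $\ell=1$ in the group-based models and $\ell=\kappa$ in the general Markov
model, whose states we number $1,\ldots,\kappa$. For $x\in[\ell]$ and a set
$\tau$ of tags in the first branch, let $\phi_{x,\tau}$ be the product of
$f_1(X_i)$ over all leaves of these tags. In the general Markov model, multiply
this by the indicator of $X_{i_0}=x$. Define $\phi'_{x,\tau}$ in the same way
for the second branch. Let $g$ be the product of $f_1$ over the two leaves of
the marker in the group-based models. In the general Markov model, let $g$ be
the indicator that the marker is not in state $1$. As $f$ runs over the
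functions
\[
1,\qquad g,\qquad f_a(X_i),\qquad f_a(X_i)f_b(X_j),
\]
where $i\neq j$ are leaves of $R$ and $a,b\in[d]$, form the matrices
\[
Q_f(p)=\big(\ee_p[\phi_{x,\tau}\,\phi'_{x',\tau'}\,f]\big)_{(x,\tau),(x',\tau')}.
\]

We claim that for a single class $p$ with arbitrary complex parameters,
\begin{equation}\label{eq:terms}
Q_f(p)=\sum_{x=1}^\ell\lambda_x\,\mu_x(f)\,a_xb_x^\tp,\qquad\mu_x(1)=1,
\end{equation}
where $\lambda_x,a_x,b_x$ do not depend on $f$, and where for each $x$ the
array with entries
\begin{equation}\label{eq:cov}
\mu_x\big(f_a(X_i)f_b(X_j)\big)-\mu_x\big(f_a(X_i)\big)\,\mu_x\big(f_b(X_j)\big)
\end{equation}
is factored. In the group-based models this follows from \eqref{eq:fourier}
with $\mu_1=\ee_p$, and \eqref{eq:cov} is even a path array. In the general
Markov model, take $\mu_x=\ee[\,\cdot\mid X_\rho=x]$. Then \eqref{eq:terms}
expresses the conditional independence of the three branches. For a leaf
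$i\in S_v$, the expectation of $f_a(X_i)$ given the state at the top of $S_v$
is a linear combination of $f_0,\ldots,f_d$. The constant term does not affect
covariances. The other coefficients form a matrix $A_v$ that exhibits
\eqref{eq:cov} as factored.

Next we compute these matrices for $J(c)$. Let $\chi_j\in\cc^{2^h}$ be the
indicator vector of the sets $\tau$ of size $j$, and put
$H=\chi_0\chi_2^\tp+\chi_1\chi_1^\tp+\chi_2\chi_0^\tp$. Under $\nu(s)$, the
expectation of $\phi_{x,\tau}\phi'_{x',\tau'}$ is $s^{|\tau|+|\tau'|}/\ell$ if
$x=x'$, and zero otherwise. Inserting $g$ removes the terms with $x=1$ and
leaves the others unchanged. Consequently
\begin{equation}\label{eq:QJ}
\ell\,Q_f(J(c))=
\begin{cases}
I_\ell\otimes H& f=1,\\
\diag(0,1,\ldots,1)\otimes H& f=g,\\
0& f=f_a(X_i),\\
(c_{ij})_{ab}\;I_\ell\otimes\chi_0\chi_0^\tp& f=f_a(X_i)f_b(X_j).
\end{cases}
\end{equation}
If $r=3$, then the matrices for $\delta^{-1}p_0+J(c)$ are given by the same
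formulas with $H+\delta^{-1}\chi_0\chi_0^\tp$ in place of $H$. This matrix also
has rank three.

If $r\geq4$, then $p_0$ contributes $\ell(r-3)$ terms as in \eqref{eq:terms}.
For generic parameters, each has nonzero weight and $\mu_x(g)\neq0$. Moreover,
their vectors $a_x$, together with the $3\ell$ vectors $e_x\otimes\chi_j$ for
$j=0,1,2$, are generically linearly independent. It is enough to exhibit one
choice of parameters for which this holds. Use the construction of $\nu$ in
each class, but give each tag its own parameter $s_i$. Then
$a_x=e_x\otimes(\prod_{i\in\tau}s_i)_\tau$. The second factors span $\cc^{2^h}$
as the $s_i$ vary, and $2^h\geq r$, so the classes can be chosen one at a time
to preserve independence. The same argument applies to the $b_x$.

\medskip
\noindent\emph{Step 3: the second implication.}
Multiply all the $Q_f$ on the left and right by fixed matrices that send these
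two families of $\ell r$ independent vectors to the standard basis of
$\cc^{\ell r}$. For $p=p_0+\delta J(c)$, each $Q_f(p)$ becomes block diagonal,
with $\ell$ blocks of size three followed by $\ell(r-3)$ blocks of size one.
The matrix for $f=1$ is invertible. The matrix $Q_g(p)Q_1(p)^{-1}$ is zero on
the first block and invertible on all the others. Its spectral projection $\Pi$
at $0$ is therefore the projection onto the first block.

Suppose $p\in W$. By \eqref{eq:terms}, the matrices $Q_f(p)$ are limits of sums
of $\ell r$ rank one terms. Lemma \ref{lem:spectral} applies, with $f=1$ and
$f=g$ playing the roles of the indices $0$ and $1$. Take for $\varphi$ the
polynomial in \eqref{eq:cov}, and compare the upper left entries of the two
sides. By \eqref{eq:QJ}, the left side gives $\delta(c_{ij})_{ab}/\ell$. The
right side gives a limit of linear combinations of three of the quantities
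\eqref{eq:cov}, with coefficients that do not depend on $i,j,a,b$. Hence $c$ is
a limit of sums of three factored arrays.
\end{proof}

\section{Phylogenetic Invariants}\label{sec:invariants}

It remains to choose the expressions. We first prove the statements about
linear sections and degrees, and then turn to computational complexity.

\subsection{Universality and degree}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Every polynomial in $z$ is the unique value of an expression that does not use
$\bit$. Indeed, a constant $\lambda$ is $0\cdot0+\lambda$, multiplication by a
variable is $z_iE+0$, and sums are allowed. Apply Theorem \ref{thm:arrays} to
finitely many polynomials defining $Z$. Let $T=R^+$ and
$\Phi(z)=p_0+J(c(z))$. Proposition \ref{prop:tags} shows that $\Phi(z)$ lies in
the mixture variety exactly when $z\in Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
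Consider the expression in one variable
\[
E_m=(\bit+2\bit+4\bit+\cdots+2^{m-1}\bit)-z,
\]
with the sum bracketed in a balanced way. It has size $O(m)$ and depth
$O(1+\log m)$, and it takes the value $0$ exactly when
$z\in\{0,1,\ldots,2^m-1\}$. Let $R_m$ and $c(z)$ be given by Theorem
\ref{thm:arrays}. If $T$ displays $R_m^+$, then by Proposition \ref{prop:tags}
the line $z\mapsto p_0+\delta J(c(z))$ meets $V_T^{\{r\}}$ in exactly $2^m$
points. Lemma \ref{lem:degree} gives $D(V_T^{\{r\}})\geq2^m$.

The tree $R_m^+$ has $O(m+\log r)$ leaves. So, for suitable $C$ and $\gamma$
and all $n\geq C\log r$, we can choose $m\geq\gamma n$ and add leaves to
$R_m^+$ to obtain an $n$-leaf tree. This proves (1).

For (2), every distribution of the one-class stochastic model is a limit of
$(r-3)$-class mixtures $p_0$ with generic parameters and positive entries. For
small real $\delta\neq0$, the point $p_0+\delta J(c(-1))$ is a probability
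distribution near $p_0$. It lies outside $V_T^{\{r\}}$, and it satisfies every
invariant of degree less than $2^m$.

For (3), recall that the Horton-Strahler number of a rooted binary tree is the
greatest height of a complete binary tree occurring as one of its restrictions.
For a uniformly random plane binary tree with $n$ leaves, its difference from
$\log_4n$ is bounded in probability \cite{Devroye}. Root a uniformly random
$n$-leaf phylogenetic tree by deleting leaf $n$. Its shape then has the same
distribution as that of a uniform plane binary tree with $n-1$ leaves, because
every labelled rooted tree has the same number of plane embeddings. Hence, with
probability tending to one, $T$ displays a complete binary tree of height at
least $\frac13\log_2n$. It then displays, up to labels, every rooted binary tree
of at most that height. Since $R_m^+$ can be rooted to have height
$O(\log m+\log r)$, we may take $m\geq n^\gamma$ for large $n$, after
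decreasing $\gamma$ if necessary.
\end{proof}

The same argument shows that, for fixed $Z$ and $r\geq3$, the conclusion of
Theorem \ref{thm:universal} holds for $V_T^{\{r\}}$ on almost all large trees
$T$. With two classes we have a weaker bound.

\begin{cor}
For each group-based model and each $m\geq1$, there is a tree $T$ with $4m+18$
leaves such that $D(V_T^{\{2\}})\geq m$.
\end{cor}

\begin{proof}
Combine Example \ref{ex:two}, Proposition \ref{prop:group}, and Lemma
\ref{lem:degree}.
\end{proof}

The next corollary shows that the reduction to six leaves in \cite{LS} has no
counterpart for membership.

\begin{cor}
For each group-based model there is $\gamma'>0$ with the following property.
For all large $n$ there are an $n$-leaf tree $T$ and a probability distribution
$p\notin V_T^{\{3\}}$ whose marginal on every set $K$ of at most
$\gamma'n/\log n$ leaves lies in $V_{T_{|K}}^{\{3\}}$.
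\end{cor}

\begin{proof}
Take $T$ and $c(z)$ from the proof of Theorem \ref{thm:degree}(1). Let $p$ be
$U+\delta\iota(c(-1))$, extended by $U$, for small $\delta>0$. By Proposition
\ref{prop:group} and Lemmas \ref{lem:display} and \ref{lem:degree}(1), this
distribution lies outside $V_T^{\{3\}}$ and satisfies all invariants of degree
less than $2^{\gamma n}$. For small $\gamma'$, Lemma \ref{lem:degree}(2) shows
that $V_{T_{|K}}^{\{3\}}$ is defined by equations of degree less than
$2^{\gamma n}$. These pull back to invariants of $V_T^{\{3\}}$, so they vanish
on the marginal of $p$.
\end{proof}

\subsection{Testing membership}

\begin{proof}[Proof of Theorem \ref{thm:NP}]
The subset sum problem asks whether some subset of given integers
$a_1,\ldots,a_m$ has a given sum $t$. It is NP-complete \cite{Karp}. Apply
Theorem \ref{thm:arrays} to the expression $(a_1\bit+\cdots+a_m\bit)-t$. In
polynomial time this produces a tree $R$ with $O(m)$ leaves and an integer
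array $c$. The tensor $\iota(c)$ has $O(m)$ nonzero Fourier coordinates. By
Proposition \ref{prop:group}, for any $\delta\neq0$ the point
$U+\delta\iota(c)$ lies in $V_R^{\{3\}}$ exactly when the instance has a
solution. Let $1/\delta$ be an integer greater than the sum of the absolute
values of the Fourier coordinates of $\iota(c)$. Since the characters take the
values $\pm1$, the point is then a positive rational distribution.
\end{proof}

\begin{cor}
Fix a group-based model. Suppose that, for every $n$-leaf tree $T$, the variety
$V_T^{\{3\}}$ is the zero set of a family of polynomials, each computable from
the Fourier coordinates and the constant $1$ by $n^{O(1)}$ additions,
subtractions, and multiplications. Then the polynomial hierarchy collapses.
\end{cor}

\begin{proof}
If a subset sum instance has no solution, then some polynomial in the family is
nonzero at the integer point $U+\iota(c)$ constructed above. Use its circuit as
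a certificate. The verifier must check that the circuit is nonzero at this
point, and that it vanishes identically after substituting the parameterization
of the mixture. Both are identity tests for circuits of polynomial size, which
can be done in randomized polynomial time \cite{IM}. Hence
$\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$, and this implies the
collapse \cite{BHZ}.
\end{proof}

The family in this corollary may be arbitrarily large. In particular, unless the
hierarchy collapses, minors of polynomial size of matrices of Fourier
coordinates cannot define these varieties for all trees. This limits the reach
of the determinantal descriptions asked about in \cite[Section 5]{ERSS}.

Several cases remain open. Our construction needs many disjoint clades shared by
the trees of the mixture, so it gives no growing bound for caterpillars. We do
not know whether polynomial degree suffices for two classes. Finally, the
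degenerations in Section \ref{sec:diagrams} leave the stochastic parameter
space. Thus Theorem \ref{thm:NP} does not settle the complexity of membership
in the stochastic model itself. Nor do our results exclude equations of low
degree that define a mixture variety on a dense open set, as are known for
single group-based trees \cite{CFM}.

\end{document}
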